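# One Group or Two: Approximation Rates of Deep Normalization Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network made only of affine layers and Layer Normalization (LN) is nonlinear, and splitting LN into groups is known to strengthen it. We determine by how much. For every fixed number of groups $G$, depth $L$, and width $w$ above a constant, we find the optimal error on $s$-smooth functions of $d$ variables. Up to logarithmic factors, it is
$$\min\{w^2L^2,\ \Gamma_G(L)\}^{-s/d},\qquad \Gamma_1(L)=L^4,\qquad \Gamma_G(L)=\binom{G+1}{2}^{L}\quad(G\ge2).$$
No logarithmic factor is lost when $G=1$ or $L\ge C\log w$. A second group therefore changes the power of depth from $L^4$ to $3^L$. We also show that a skip connection around the normalization counts as one extra group. This gives an exponential separation between activation-free Pre-LN and Post-LN networks. The same bounds hold for the VC dimension. They cover LN and RMSNorm, with or without a stabilizing constant, and allow arbitrary real weights.

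## 1 Introduction

Layer Normalization (LN; Ba et al., 2016), RMSNorm (Zhang & Sennrich, 2019) and Group Normalization (GN; Wu & He, 2018) appear in most current architectures. Using them involves two design choices: how many groups to normalize separately, and whether the normalization sits on the residual path or beside it. These choices are usually discussed in terms of training. Since the operators are nonlinear, the choices also affect which functions a network can express.

Ni et al. (2024) isolated this effect by removing all activations. They showed that $O(M)$ LN layers can classify any $M$ points, and gave evidence that grouping increases nonlinearity. Ni et al. (2025) then studied Parallel Layer Normalization (PLN), which applies LN to several groups. They proved that one layer with one group is not universal, while one layer with a growing number of groups is. Their deep constructions spend one group on each simulated neuron. These results leave the basic quantitative question open. How much can a deep network with a given number of groups approximate, and can width or depth make up for having few groups?

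We answer this question up to logarithmic factors (Theorem 4.1). Say that an architecture has *capacity* $M$ if its worst-case error on the $s$-Hölder ball in dimension $d$ is $M^{-s/d}$. At unlimited width we obtain the following.

| Architecture | Capacity at depth $L$ | Depth needed for capacity $M$ |
|---|---|---|
| One group, including Post-LN | $\Theta(L^4)$ | $\Theta(M^{1/4})$ |
| Two groups, or Pre-LN with one group | $3^{L+O(\log L)}$ | $(1+o(1))\log_3M$ |
| $G\ge2$ groups, $\lambda=\binom{G+1}2$ | $\lambda^{L+O(\log L)}$ | $(1+o(1))\log_\lambda M$ |

At width $w$, the capacity is the smaller of this value and $w^2L^2$, up to logarithms. In particular, two groups per layer nearly match a ReLU network of the same size once the depth is logarithmic in the width.

The base $\binom{G+1}2$ has a simple origin. Each group multiplies a whole vector of features by one scalar, so the features are indexed by paths through the groups. A normalization reads its input through a quadratic form, which sees an unordered pair of groups at every earlier layer. The main work is to show that all these products can be made linearly independent, that they can be reached with width only about the square root of their number, and that they yield approximation of smooth functions.

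## 2 Related Work

### 2.1 Approximation Rates and Neural Network Expressivity

Optimal rates for deep ReLU networks rest on bit extraction (Bartlett et al., 1998; Yarotsky, 2018; Yarotsky & Zhevnerchuk, 2020). At width $w$ and depth $L$, such networks attain error $(w^2L^2\log w)^{-s/d}$ (Shen et al., 2022; Nagler, 2026). Lower bounds on the error come from counting sign patterns (Warren, 1968; Goldberg & Jerrum, 1995; Maiorov & Ratsaby, 1999). We use both methods. The ReLU rates do not transfer neuron by neuron, because our layers have $G$ nonlinear units however wide they are.

Our exponential construction borrows two further tools. One is the second-moment calculation for random tensor networks of Hayden et al. (2016). The other is the passage from a space of analytic functions to its leading Taylor terms (de Boor & Ron, 1990), whose structure at a generic point was studied by Izumi (2011).

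### 2.2 Theory of Layer and Group Normalization

Huang et al. (2021) examined how the number of groups affects representational capacity, and noted the difficulty of computing VC dimensions of normalized networks. Ni et al. (2024) proved the VC lower bound $L+2$ for LN networks of width three. Ni et al. (2025) obtained the rate $G^{-s/d}$ for one layer with $G$ small groups. Ni et al. (2026) used a large constant coordinate to make a normalization almost linear, a device we also use. Dooley et al. (2026) bound the VC dimension of Transformers that contain LN.

A network with one group is a radial network in the sense of Ganev et al. (2021). They proved universality for a different radial nonlinearity. They also showed that layer $l$ of any radial network can be compressed to width $d+l$. This compression is the mechanism behind our one-group upper bound on capacity.

Pre-LN and Post-LN have mostly been compared through optimization (Xiong et al., 2020). We know of no earlier separation between their approximation rates, or between those of one and two groups.

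## 3 Preliminaries and Normalization Networks

Throughout, $c$ and $C$ denote positive constants that depend only on the input dimension $d$ and the smoothness $s$. The same holds for constants in $O(\cdot)$. We write $A\lesssim B$ if $A\le CG^CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. For fixed $G$ these have their usual meaning. The Euclidean norm is $|\cdot|$.

### 3.1 Networks

**Normalization operators.** For $h\in\mathbb R^n$ and $\varepsilon\ge0$, let
$$\mathrm{RMS}_\varepsilon(h)=\frac{h}{\sqrt{|h|^2/n+\varepsilon}},\qquad \mathrm{LN}_\varepsilon(h)=\mathrm{RMS}_\varepsilon\big(h-\tfrac1n\mathbf 1\mathbf 1^\top h\big),$$
with value $0$ when the denominator vanishes. Fix one of these operators and call it $\nu$. The map $\nu^{\oplus G}$ on $\mathbb R^{Gn}$ applies $\nu$ to each of $G$ groups of size $n$. Learnable scales and shifts are included in the next affine map.

**Definition 3.1 (Plain and pre-norm networks).** Let the $\varphi_l$ be affine maps. A *plain network* of depth $L$ is
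$$f=\varphi_{L+1}\circ\nu^{\oplus G}\circ\varphi_L\circ\cdots\circ\nu^{\oplus G}\circ\varphi_1 .$$
A *pre-norm network* of depth $L$ is given by
$$h_0=\varphi_0(x),\qquad h_l=h_{l-1}+\varphi_l\big(\nu^{\oplus G}(h_{l-1})\big),\qquad f(x)=\varphi_{L+1}(h_L).$$
In both cases the width is $Gn$. The *branch number* is $k=G$ for plain networks and $k=G+1$ for pre-norm networks. We put
$$\lambda=k(k+1)/2 .$$

Plain networks with $\nu=\mathrm{LN}_0$ are the PLN-Nets of Ni et al. (2025), and are their LN-Nets when $G=1$. Once the type and $G$ are fixed, $\mathcal F(L,w)$ denotes the networks $\mathbb R^d\to\mathbb R$ of depth at most $L$ and width at most $w$. We allow $w=\infty$.

### 3.2 Approximation Capacity

Let $s>0$ and $r=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s$ consists of the $f\in C^r(\mathbb R^d)$ whose derivatives of order at most $r$ are bounded by one, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant one.

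**Definition 3.2 (Capacity).** For $1\le p\le\infty$, set
$$E(L,w)=\sup_{f\in\mathcal H^s}\ \inf_{F\in\mathcal F(L,w)}\|f-F\|_{L^p([0,1]^d)},\qquad \mathrm{Cap}(L,w)=E(L,w)^{-d/s}.$$

The zero network shows that $\mathrm{Cap}\ge1$. Our constructions work for $p=\infty$ and our impossibility results for $p=1$, so all statements hold for every $p$.

### 3.3 Structural Properties

Write $\operatorname{rs}(t)=t^{-1/2}$ for $t>0$, and $\operatorname{rs}(t)=0$ otherwise. The first lemma puts both types of network in a common form.

**Lemma 3.1 (Branch form).** Every $f\in\mathcal F(L,w)$ can be written as an affine function of $h_L$, where $h_0$ is affine in $x$ and
$$h_l=b_l+\sum_{g=1}^k\operatorname{rs}\big(Q_{l,g}(h_{l-1})\big)\,A_{l,g}h_{l-1}.\tag{1}$$
Here $h_l$ has dimension at most $w$, the $A_{l,g}$ are matrices, and the $Q_{l,g}$ are polynomials of degree at most two.

For constructions it is enough to treat one smooth operator, $\sigma(h)=h/\sqrt{1+|h|^2}$. The next lemma is a vector form of a representation in Ni et al. (2025).

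**Lemma 3.2.** A network built from $\sigma$ with group size $n$ equals a network of the same type and depth built from $\nu$ with group size $n+2$.

We describe constructions as programs, in the spirit of the register model of Kidger & Lyons (2020).

**Definition 3.3 (Programs).** A program with $m$ *registers* is a composition of instructions between spaces of dimension at most $m$. There are two kinds of instruction.

- A *scaling* is a map $z\mapsto B(z)/\sqrt{1+|A(z)|^2}$ with $A,B$ affine. It costs $3$. Affine maps are the case $A=0$.
- A *chain* of length $\ell$, allowed only when $k\ge2$, performs the updates
$$z\leftarrow z+\sum_{g=1}^{k-1}\frac{B_{l,g}(z)}{\sqrt{1+(z_1-a_{l,g})^2}},\qquad l=1,\dots,\ell,$$
with $B_{l,g}$ affine and $a_{l,g}$ real. It costs $\ell+2$.

A map is *computable* with $m$ registers at cost $T$ if it is a locally uniform limit of such programs of total cost at most $T$.

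Computable maps are continuous. They are closed under locally uniform limits, and also under composition, with costs adding.

**Lemma 3.3 (Simulation).** A map computable with $m$ registers at cost $T$ is a locally uniform limit of networks of depth at most $T$ and group size $3m+3$. This holds for both types of network with branch number $k$.

**Lemma 3.4 (Arithmetic).** For $z\in\mathbb R^m$, the following maps are computable with $O(m)$ registers at cost $O(1)$:

1. $z\mapsto(z,|z_i|)$;
2. $z\mapsto(z,Q(z))$, for any polynomial $Q$ of degree at most two;
3. $z\mapsto(z,z_iz)$, provided that $k\ge2$.

The four lemmas are proved in Appendix A.

## 4 Approximation Rates of Normalization Networks

We first state the main result. The three subsections then give the bounds from which it follows.

**Theorem 4.1 (Capacity in terms of depth, width and groups).** Let $d,G,L\ge1$, $s>0$ and $w\ge CG$.

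1. If $k=1$, then
$$\mathrm{Cap}(L,w)\asymp\min\{w^2L^2,\ L^4\}.$$
2. If $k\ge2$, then
$$\min\{w^2,\ \lambda^L\}\ \lesssim\ \mathrm{Cap}(L,w)\ \lesssim\ \min\{w^2L^2,\ L\lambda^L\}.$$
Moreover, $\mathrm{Cap}(L,w)\asymp w^2L^2$ whenever $L\ge C\log w$.

Consequently, for $k\ge2$ and $V=\min\{w^2L^2,\lambda^L\}$,
$$V/\log^2V\ \lesssim\ \mathrm{Cap}(L,w)\ \lesssim\ V\log V .$$

*Remark 4.1.* Capacity is finite at $w=\infty$ for every $L$ and $G$. So no fixed depth and group count is universal, which extends the case $L=G=1$ proved by Ni et al. (2025).

### 4.1 Limits on Representation Capacity

**Theorem 4.2 (Upper bound on capacity).** For every class of networks of the form (1), both the capacity and the VC dimension are at most
$$C\min\{w^2L^2,\ L^4\}\quad\text{if }k=1,\qquad C\min\{k^2w^2L^2,\ L\lambda^L\}\quad\text{if }k\ge2 .$$

*Proof Sketch.* Treat the $kL$ normalizing factors as formal variables. At any width, each $Q_{l+1,g}(h_l)$ is a linear combination of a fixed list of monomials. The list has $O(l^2)$ entries if $k=1$ and $O(\lambda^l)$ entries if $k\ge2$. We use the coefficients as parameters, eliminate the square roots, and count sign patterns. See Appendix B.1.

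### 4.2 Exponential Capacity with Two or More Branches

Let $k\ge2$. Starting from a real variable $t_0=t$, define
$$\rho_{l,0}=1,\qquad \rho_{l,g}=\frac1{\sqrt{1+(t_{l-1}-a_{l,g})^2}}\quad(1\le g<k),\qquad t_l=t_{l-1}+\sum_{g=1}^{k-1}\rho_{l,g}.\tag{2}$$
A chain can carry $t_l$ in its first register. Updating $t_l$ matters. If it stayed equal to $t$, the products of the squares $\rho_{l,g}^2$ over $\ell$ layers would be rational functions spanning only $O(k\ell)$ dimensions.

**Lemma 4.1 (Independence).** The numbers $a_{l,g}$ can be chosen so that, for every $\ell$, the $\lambda^\ell$ functions
$$\prod_{l=1}^{\ell}\rho_{l,g_l}\rho_{l,g'_l},\qquad 0\le g_l\le g_l'<k,$$
are linearly independent on $\mathbb R$.

Fix such a choice, and let $\mathcal S_\ell$ be the real span of these functions. For $x\in\mathbb R^d$, run (2) for $\ell$ steps on each coordinate in turn. Number the resulting factors $\rho_{l,g}(x)$ by $l=1,\dots,N$, where $N=d\ell$. Along the way, the chains can compute a vector
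$$u(x)=\Big(I+\sum_{g\ge1}\rho_{N,g}(x)B_{N,g}\Big)\cdots\Big(I+\sum_{g\ge1}\rho_{1,g}(x)B_{1,g}\Big)u_0\in\mathbb R^m.\tag{3}$$
Storing every path separately would take $m=k^N$. Far fewer registers are enough.

**Lemma 4.2 (Compression).** If $m\ge\lambda^{N/2}$, there are two vectors $u,v$ of the form (3) whose products $u_iv_j$ span a subspace of $\mathcal S_\ell^{\otimes d}$ of dimension at least $\lambda^N/121$.

Here $\mathcal S^{\otimes d}$ is the span of the functions $f_1(x_1)\cdots f_d(x_d)$ with $f_j\in\mathcal S$. The next lemma converts dimension into approximation power.

**Lemma 4.3 (Rescaling to polynomials).** Let $\mathcal S$ be a $D$-dimensional space of real-analytic functions on $\mathbb R$. Let $\mathcal W\subseteq\mathcal S^{\otimes d}$ be a subspace of dimension at least $\theta D^d$, where $\theta>0$. Then every polynomial of degree less than $\theta D/d$ in each variable is a locally uniform limit of functions $F\circ\varphi$, with $F\in\mathcal W$ and $\varphi$ affine.

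These lemmas are proved in Appendices B.2–B.4. They combine as follows.

**Theorem 4.3 (Polynomials of exponential degree).** Let $k\ge2$ and $\ell\ge1$. Every polynomial on $\mathbb R^d$ of degree less than $\lambda^\ell/(121d)$ in each variable is a locally uniform limit of networks of depth at most $d\ell+C$ and group size at most $C\lambda^{d\ell/2}$. Here $C$ depends only on $d$.

*Proof.* Take $m=\lceil\lambda^{d\ell/2}\rceil$, and let $\mathcal W$ be the span given by Lemma 4.2. Use registers $(t,x,u,v)$. For each coordinate $j$, copy $x_j$ into $t$ and run a chain of length $\ell$ whose numerators are $(1,0,B_{l,g}u,B'_{l,g}v)$. This computes $u(x)$ and $v(x)$ at cost $d\ell+O(1)$.

Every $F\in\mathcal W$ is a quadratic function of $(u,v)$. By Lemma 3.4, every $F\circ\varphi$ is therefore computable with $O(m)$ registers at cost $d\ell+O(1)$. Now apply Lemma 4.3 with $D=\lambda^\ell$ and $\theta=1/121$, followed by Lemma 3.3. ∎

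### 4.3 Optimal Rates at Large Depth

Once the width is fully used, further depth raises the capacity quadratically. With one branch this regime is reached at depth linear in the width. With two branches, logarithmic depth is enough.

**Theorem 4.4 (Deep approximation).** Let $m\ge2$ and $J$ be integers. Assume $J\ge m$ if $k=1$, and $J\ge\log_2m$ if $k\ge2$. For every $f\in\mathcal H^s$ there is a network $F$ of depth at most $CJ$ and group size at most $Cm$ with
$$\|f-F\|_{L^\infty([0,1]^d)}\le C(mJ)^{-2s/d}.$$

*Proof Sketch.* A quadratic form in two lists of powers stores $m^2$ real numbers, so $J$ forms store $m^2J$ of them. A bounded number of these numbers encodes the rounded Taylor polynomials of $f$ at about $J$ grid points. Decoding costs $O(J)$. The hypothesis on $J$ pays for building the lists of powers. See Appendix B.5.

Theorem 4.1 follows from Theorems 4.2–4.4 by a choice of parameters, given in Appendix B.6.

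**Summary.** Width limits capacity in the same way for every fixed number of groups. The groups determine how much width a given depth can use. It is about $L$ for one branch and about $\lambda^{L/2}$ for two or more.

## 5 Consequences for Structured Architectures

### 5.1 Residual Networks

An activation-free Post-LN block is $h\mapsto\nu(h+\varphi(h))$. Since $h+\varphi(h)$ is an arbitrary affine map, Post-LN networks are exactly the plain networks with $G=1$. Pre-LN networks are the pre-norm networks with $G=1$, and have $k=2$.

**Corollary 5.1 (Depth separation).** Let $M=\eta^{-d/s}\ge3$, and let $L^*$ be the least depth with $E(L^*,\infty)\le\eta$. If $k=1$, then $L^*\asymp M^{1/4}$. If $k\ge2$, then
$$\log_\lambda M-\log_\lambda\log M-C\ \le\ L^*\ \le\ \log_\lambda M+C,$$
and the upper bound is attained at width $\lesssim\sqrt M$.

Thus Pre-LN reaches error $\eta$ at depth $\frac ds\log_3(1/\eta)+O(1)$. Post-LN needs depth of order $\eta^{-d/(4s)}$, whatever its width.

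### 5.2 Cross-Position Normalization and Random Labels

GN in a convolutional network pools statistics across spatial positions, a case outside the theory of Ni et al. (2025). After flattening, any activation-free network with at most $G$ normalization domains per layer, and no skip connection around them, has the form (1) with $k=G$. Theorem 4.2 therefore applies for all channel counts, kernels and domain shapes. Our constructions use dense layers, and we do not claim them under weight sharing.

Ni et al. (2025) probed grouping experimentally by fitting random labels. The next statement gives the corresponding theoretical bounds.

**Corollary 5.2 (VC dimension and label fitting).** Theorem 4.1 holds with the VC dimension of $\mathcal F(L,w)$ in place of $\mathrm{Cap}(L,w)$. Moreover, if $k\ge2$, any real labels on any $M$ distinct points can be fitted to arbitrary accuracy with depth $\log_\lambda M+C_0$ and group size $C_0\sqrt{\lambda M}$, for an absolute constant $C_0$.

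Both corollaries are proved in Appendix C.

## 6 Conclusion

For every fixed number of groups, we have determined the approximation rate and VC dimension of normalization networks up to logarithmic factors. With one group, capacity grows at most as the fourth power of depth. With more groups it grows exponentially, and the base is the number of unordered pairs of groups, with repetition allowed. A skip connection around the normalization has the effect of one more group.

**Limitations and Future Work.** Two logarithmic gaps remain for $k\ge2$. There is a factor $L$ at unlimited width, and a factor up to $\log^2w$ when $L$ is of order $\log w$. Our constants depend polynomially on $G$, so the bounds are not sharp when there are many small groups. The constructions use large weights and exact arithmetic, and they say nothing about training. The separation concerns networks whose only nonlinearity is normalization, and it need not persist once activations or attention are added.

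## A Mathematical Proofs in Section 3

### A.1 Proof of Lemma 3.1

On group $g$, the normalization is $\operatorname{rs}(|\Pi h_g|^2/n+\varepsilon)\,\Pi h_g$, where $\Pi$ is the identity or the centering projection. Following $\nu^{\oplus G}$ by an affine map gives (1) with $G$ terms. A skip connection is one more term, with $Q=1$ and $A=I$. A layer with only this term is the identity, so shallower networks can be padded to depth $L$. ∎

### A.2 Proof of Lemma 3.2

Choose a linear isometry $U:\mathbb R^n\to\mathbb R^{n+2}$ and a unit vector $e$ such that the range of $U$, $e$ and $\mathbf 1$ are mutually orthogonal. Put $\kappa=\sqrt{1+(n+2)\varepsilon}$ and $\iota(h)=\kappa Uh+e$. Then $\iota(h)$ has mean zero, and $|\iota(h)|^2+(n+2)\varepsilon=\kappa^2(1+|h|^2)$. Hence
$$\sigma(h)=(n+2)^{-1/2}\,U^\top\nu(\iota(h)).$$
Store each group $h$ as $\iota(h)$. Residual updates are preserved because $\iota(h+z)=\iota(h)+\kappa Uz$. ∎

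### A.3 Proof of Lemma 3.3

By Lemma 3.2, it suffices to use $\sigma$ with group size $3m+1$. Zero coordinates do not affect $\sigma$, so groups may be padded or left at zero. All limits below are locally uniform as $\delta\to0$. Such limits pass through compositions of continuous maps.

*Step 1: a scaling takes one layer.* In a plain network, feed $(A(z),\delta B(z))$ to the first group. The second part of its output, divided by $\delta$, is
$$\frac{B(z)}{\sqrt{1+|A(z)|^2+\delta^2|B(z)|^2}},$$
which converges to the scaling. In a pre-norm network, start the first group at $(A(z),\delta B(z),0)$ and let the layer add the same expression to the third part. Both cases need group size at most $3m$.

*Step 2: a chain of length $\ell$ takes $\ell$ layers.* A plain network has $k$ groups. At step $l$, feed $(z_1-a_{l,g},\delta B_{l,g}(z))$ to group $g<k$, and $(0,\delta z)$ to group $k$. Add the second parts of the outputs and divide by $\delta$. This converges to the update.

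A pre-norm network has $k-1$ groups. Before step $l$, let group $g$ hold $(z_1-a_{l,g},\delta z,\delta)$. The map $\sigma$ multiplies this vector by
$$\rho_g^\delta=\big(1+(z_1-a_{l,g})^2+\delta^2(1+|z|^2)\big)^{-1/2}.$$
So $\Delta=\sum_g\rho_g^\delta B_{l,g}(z)$ is a linear function of the normalized groups. The layer adds $(\Delta_1+a_{l,g}-a_{l+1,g},\ \delta\Delta,\ 0)$ to group $g$, with $a_{\ell+1,g}=0$. This restores the stated form with $z+\Delta$ in place of $z$, and $z+\Delta$ converges to the required update. The group size is $m+2\le3m$.

*Step 3: composition.* In plain networks, adjacent affine maps merge. In pre-norm networks, we must apply some affine map $\Phi$ to the state $h$ between two instructions. Give each group one spare coordinate, which is zero during the instructions.

One layer adds $1/\delta$ to each spare coordinate. The ordinary coordinates of $\sigma(h_g,1/\delta)/\delta$ are then
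$$\hat h_g=\frac{h_g}{\sqrt{1+\delta^2(1+|h_g|^2)}}\longrightarrow h_g .$$
A second layer adds $\Phi(\hat h)-\hat h$ to the ordinary coordinates and $-1/\delta$ to the spare ones. The new state converges to $\Phi(h)$. These two layers are included in the cost of each instruction. ∎

### A.4 Proof of Lemma 3.4

Let $A$ be affine and put $R=\sqrt{1+|A(z)|^2}$. One scaling maps $z$ to $(u,v)=(z,1)/R$. A second maps $(u,v)$ to $T(u,1)/\sqrt{1+T^2v^2}$. As $T\to\infty$, the composition converges locally uniformly to $(z,R)$. So $R$ can be appended at constant cost.

Parts 1 and 2 now follow from the locally uniform limits
$$|z_i|=\lim_{\delta\downarrow0}\delta\sqrt{1+(z_i/\delta)^2},\qquad |Az|^2=\lim_{\delta\to0}2\delta^{-2}\Big(\sqrt{1+|\delta Az|^2}-1\Big),$$
since every quadratic polynomial has the form $|Az|^2-|A'z|^2$ plus an affine function.

For part 3, form $(\delta z_i,z,0)$. A chain of length one, with $a_{1,1}=-1$, writes $\rho z$ into the last part, where
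$$\rho=\big(1+(1+\delta z_i)^2\big)^{-1/2}=2^{-1/2}-2^{-3/2}\delta z_i+O(\delta^2z_i^2).$$
Then $2^{3/2}\delta^{-1}(2^{-1/2}z-\rho z)\to z_iz$ locally uniformly. ∎

## B Mathematical Proofs in Section 4

### B.1 Proof of Theorem 4.2

We use Warren's bound in the form given by Goldberg & Jerrum (1995). Any $T\ge P$ polynomials of degree at most $D\ge1$ in $P$ real variables take at most $(8eDT/P)^P$ sign vectors in $\{-1,0,1\}^T$. To apply it, we first remove the square roots.

**Lemma B.1.** Let $\theta\in\mathbb R^P$ and $y_j=\operatorname{rs}(Q_j(\theta,y_1,\dots,y_{j-1}))$ for $1\le j\le U$, where the $Q_j$ are polynomials. Give each coordinate of $\theta$ weight one, and give $y_j$ a weight $\omega_j\in[1,\Delta]$. Suppose that $Q_j$ has weighted degree at most $\omega_j$, and that a polynomial $F(\theta,y)$ has weighted degree at most $\Delta$. Then the sign of $F$ is determined by the signs of at most $5^U$ polynomials in $\theta$, each of degree at most $4^U\Delta$.

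*Proof.* Write $F=\sum_{i\le a}F_iy_U^i$ with $a=\lfloor\Delta/\omega_U\rfloor$, and put $Q=Q_U$. If $Q\le0$, then $F=F_0$. If $Q>0$, then
$$Q^{a/2}F=\sum_iF_i\,Q^{(a-i)/2}=A+B\sqrt Q,$$
where $A,B$ are polynomials free of $y_U$, of weighted degree at most $3\Delta/2$. The sign of $F$ is thus determined by the signs of $Q$, $F_0$, $A$, $B$ and $A^2-B^2Q$. These five polynomials have weighted degree at most $4\Delta$ and do not involve $y_U$. Induct on $U$. ∎

*Step 1: two parametrizations.* Let $y_{l,g}$ be the $U=kL$ scalar factors in (1), and regard the input $x$ as fixed.

The first parametrization uses all coefficients in (1) and in the input and output maps. It has $P\le Ckw^2L$. If $h_{l-1}$ has weighted degree at most $\delta_{l-1}$, give $y_{l,g}$ weight $2\delta_{l-1}+1$. We may then take $\delta_l=3\delta_{l-1}+2$, with $\delta_0=1$. So Lemma B.1 applies to the output with $\Delta=2\cdot3^L$.

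The second parametrization does not depend on the width. Define sets of formal monomials by
$$\mathcal V_0=\{1,x_1,\dots,x_d\},\qquad \mathcal V_l=\{1\}\cup\{y_{l,g}\mu:\ g\le k,\ \mu\in\mathcal V_{l-1}\}.$$
By induction, each coordinate of $h_l$ is a linear combination of $\mathcal V_l$, with coefficients independent of $x$. Hence $Q_{l+1,g}(h_l)$ is a linear combination of the product set $\mathcal V_l\mathcal V_l$. Take as free parameters the coefficients of all these combinations, together with those of the output in $\mathcal V_L$. The resulting family contains the networks of every width.

Give $y_{l,g}$ weight $3^{l-1}$. Since $1+2\sum_{j<l}3^{j-1}=3^{l-1}$, Lemma B.1 applies again with $\Delta=2\cdot3^L$.

To count parameters, put $v_l=|\mathcal V_l|$ and $p_l=|\mathcal V_l\mathcal V_l|$. There are $\lambda$ distinct products $y_{l,g}y_{l,g'}$, so
$$v_l=1+kv_{l-1},\qquad p_l\le\lambda p_{l-1}+v_l,\qquad P=v_L+k\sum_{l<L}p_l .$$
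If $k=1$, then $v_l=d+1+l$ and $P\le CL^3$. If $k\ge2$, then $v_l\le(d+2)k^l$ and $k/\lambda\le2/3$. This gives $p_l\le C\lambda^l$ and $P\le Ck\lambda^{L-1}$.

*Step 2: sign patterns.* Use the parametrization with smaller $P$. By Lemma B.1 and Warren's bound, the networks take at most
$$\big(16e\cdot20^{kL}\,3^L\,M/P\big)^P$$
sign vectors on any $M\ge P$ inputs. This is less than $\frac12e^{M/8}$ whenever $M\ge M_0:=CkLP$. In particular, the VC dimension is at most $M_0$. Since $k^2\le2\lambda$, the number $M_0$ satisfies the bounds stated in the theorem.

*Step 3: from signs to $L^1$ error.* Let $K=\lceil M_0^{1/d}\rceil$ and $M=K^d$. Fix a smooth $\psi$ supported in $(0,1)^d$ and equal to one on $Z=[\frac14,\frac34]^d$. For a small constant $c_0$, all the functions
$$f_\xi(x)=c_0K^{-s}\sum_{i\in\{0,\dots,K-1\}^d}\xi_i\,\psi(Kx-i),\qquad\xi\in\{\pm1\}^M,$$
lie in $\mathcal H^s$. Suppose that each has a network $F_\xi$ within $L^1$ distance $c_0K^{-s}2^{-d}/8$.

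Draw $z$ uniformly from $Z$. The expected fraction of indices $i$ with $\operatorname{sign}F_\xi((i+z)/K)\ne\xi_i$ is at most $1/8$. By Markov's inequality, this fraction is at most $1/4$ with probability at least $1/2$. So a single $z$ has this property for at least half of all $\xi$.

By Hoeffding's inequality, a fixed sign vector is within Hamming distance $M/4$ of at most $2^Me^{-M/8}$ vectors $\xi$. The networks therefore take at least $\frac12e^{M/8}$ sign vectors on the points $(i+z)/K$. This contradicts Step 2. Hence $E\ge cK^{-s}$, that is, $\mathrm{Cap}\le CM_0$. ∎

### B.2 Proof of Lemma 4.1

We choose the $a_{l,g}$ by induction on $l$, keeping them distinct within each layer, and prove independence over $\mathbb C$. Let $\mathcal S$ be the complex span of the products for the first $l-1$ layers. For $l=1$ this is $\mathbb C$. We must show that
$$\sum_{0\le g\le g'<k}f_{gg'}\,\rho_{l,g}\rho_{l,g'}=0,\qquad f_{gg'}\in\mathcal S,\tag{4}$$
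forces every $f_{gg'}$ to vanish.

Let $\mathbb K$ be the field generated over $\mathbb C$ by $t$ and the $\rho_{j,g}$ with $j<l$, inside the fraction field of the complex-valued analytic functions on $\mathbb R$. It is a finite extension of $\mathbb C(t)$. It is therefore the field of meromorphic functions on a compact connected Riemann surface $X$. For $P\in X$ and $j<l$, let $\pi_j(P)\ge0$ be the order of the pole of $t_j$ at $P$.

*Step 1: poles of functions in $\mathcal S$.* We claim that for $1\le j<l$ and $0\le g<k$,
$$\operatorname{ord}_P\rho_{j,g}\ge\pi_{j-1}(P)-\pi_j(P).$$
If $t_{j-1}$ has a pole at $P$, then every $\rho_{j,g}$ with $g\ge1$ vanishes there. So $\pi_j(P)=\pi_{j-1}(P)$, and the claim holds. If $t_{j-1}$ is finite at $P$, then at most one $\rho_{j,g}$ has a pole at $P$, because the numbers $a_{j,g}\pm\mathrm i$ are distinct. By (2), $t_j$ has a pole of the same order, and the claim holds again.

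Summing over $j$ gives
$$\operatorname{ord}_Pf\ge2\pi_0(P)-2\pi_{l-1}(P)\qquad\text{for all }f\in\mathcal S.\tag{5}$$
The first case also shows that $t_{l-1}$ has a pole wherever $t$ does. In particular, $t_{l-1}$ is not constant.

*Step 2: the terms with $g<g'$.* The function $t_{l-1}$ on $X$ has finitely many critical values. Choose distinct reals $a_{l,g}$ so that no $a_{l,g}+\mathrm i$ is among them, and put $q_g=1+(t_{l-1}-a_{l,g})^2$.

At a point where $t_{l-1}=a_{l,g}+\mathrm i$, the function $q_g$ has a simple zero, and the other $q_{g'}$ are finite and nonzero. So no nonempty product of distinct $q_g$ is a square in $\mathbb K$. By the standard description of multiquadratic extensions, the square-free monomials in $\rho_{l,1},\dots,\rho_{l,k-1}$ are linearly independent over $\mathbb K$. Since $\rho_{l,g}^2=1/q_g\in\mathbb K$, relation (4) gives $f_{gg'}=0$ for $g<g'$, and
$$f_{00}+\sum_{g\ge1}f_{gg}/q_g=0.\tag{6}$$

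*Step 3: the terms with $g=g'$.* Fix $g\ge1$ and put $F=f_{gg}/q_g$. We show that $F$ has no pole on $X$.

Where $t_{l-1}$ is finite, every function in $\mathcal S$ is regular by (5). At such a point, $F$ is regular if $q_g\ne0$. If $q_g=0$, all other terms of (6) are regular, so $F$ is regular too. At a pole $P$ of $t_{l-1}$, we have $\operatorname{ord}_Pq_g=-2\pi_{l-1}(P)$, and (5) gives $\operatorname{ord}_PF\ge2\pi_0(P)\ge0$.

Thus $F$ is holomorphic on $X$, and so it is constant. The last inequality shows that $F$ vanishes at the poles of $t$. Hence $f_{gg}=0$, and (6) gives $f_{00}=0$. ∎

### B.3 Proof of Lemma 4.2

*Step 1: reduction to a rank.* First allow the more general form
$$u=\Big(\sum_{g=0}^{k-1}\rho_{N,g}A_{N,g}\Big)\cdots\Big(\sum_{g=0}^{k-1}\rho_{1,g}A_{1,g}\Big)u_0,$$
and likewise for $v$. Suppose all $A_{l,0}$ are invertible. Put $T_l=A_{l,0}\cdots A_{1,0}$, with $T_0=I$, and $B_{l,g}=T_l^{-1}A_{l,g}T_{l-1}$. Then $T_N^{-1}u$ has the form (3), and its coordinates have the same span as those of $u$.

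Let $H=(\mathbb C^k)^{\otimes N}$. Represent the $i$-th coordinate of $u$ by the vector $\hat u_i\in H$ whose entry at $(g_1,\dots,g_N)$ is $[A_{N,g_N}\cdots A_{1,g_1}u_0]_i$. Define $\hat v_j$ in the same way. Let $\Pi_1$ be the orthogonal projection of $\mathbb C^k\otimes\mathbb C^k$ onto the symmetric tensors, and let $\Pi=\Pi_1^{\otimes N}$ act on $H\otimes H$.

Multiplication of functions defines a linear map on $H\otimes H$ that factors through $\Pi$. By Lemma 4.1, applied to each coordinate of $x$, this map is injective on the range of $\Pi$. So the span of the $u_iv_j$ has the same dimension as the span of the vectors $\Pi(\hat u_i\otimes\hat v_j)$. This dimension is the rank of the positive semidefinite matrix
$$\Omega=\Pi(R\otimes R')\Pi,\qquad R=\sum_i\hat u_i\hat u_i^*,\qquad R'=\sum_j\hat v_j\hat v_j^*.$$

Let $r$ be the largest such dimension over all complex parameters. Some $r\times r$ minor of the vectors $\Pi(\hat u_i\otimes\hat v_j)$ is then a nonzero polynomial in the parameters. So is its product with the determinants of all the $A_{l,0}$, for both $u$ and $v$. This product is nonzero at some real point. It therefore suffices to prove $r\ge\lambda^N/121$.

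*Step 2: moments.* Let all entries of the matrices and initial vectors be independent circular complex Gaussians of variance $1/m$. We always have $\operatorname{tr}\Omega\le\sqrt{r\operatorname{tr}\Omega^2}$. Taking expectations gives
$$r\ge(\mathbb E\operatorname{tr}\Omega)^2\big/\,\mathbb E\operatorname{tr}\Omega^2.\tag{7}$$
Since $\mathbb ER=\mathbb ER'=I$, we have $\mathbb E\operatorname{tr}\Omega=\lambda^N$.

We compute $\mathbb E[R\otimes R]$ by Wick's formula. Each of the $N+1$ Gaussian arrays $u_0,(A_{1,g})_g,\dots,(A_{N,g})_g$ occurs twice, and its conjugate occurs twice. They are paired either within the two copies of $R$ or across them. Record these choices by $\tau_l=0$ and $\tau_l=1$ respectively, for $0\le l\le N$. The output index is summed within each copy, so we set $\tau_{N+1}=0$.

Each array contributes $m^{-2}$. Summing the indices between positions $l$ and $l+1$ contributes $m^2$ if $\tau_l=\tau_{l+1}$, and $m$ otherwise. Hence
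$$\mathbb E[R\otimes R]=\sum_\tau m^{-\chi(\tau)}S_\tau .$$
Here $\chi(\tau)$ is the number of $l\in\{0,\dots,N\}$ with $\tau_l\ne\tau_{l+1}$. The operator $S_\tau$ exchanges the two copies of the $l$-th factor $\mathbb C^k$ for each $l\ge1$ with $\tau_l=1$.

Let $S$ exchange the two copies of $H\otimes H$. Then
$$\operatorname{tr}\Omega^2=\operatorname{tr}\big[(R\otimes R')^{\otimes2}(\Pi\otimes\Pi)S\big].$$
Insert the expansions for $R$ and $R'$, indexed by $\tau$ and $\tau'$. Each trace is a product over $l=1,\dots,N$, with the following factors:

- $(\operatorname{tr}\Pi_1)^2=\lambda^2$, if $\tau_l=\tau'_l=1$;
- $\operatorname{tr}\Pi_1^2=\lambda$, if $\tau_l=\tau'_l=0$;
- $k\big(\tfrac{k+1}2\big)^2=\lambda^2/k\le\lambda^{3/2}$ otherwise, because either partial trace of $\Pi_1$ equals $\frac{k+1}2I$.

Put $q=\lambda^{-1/2}$, and let $\zeta(\tau)$ count the $l\in\{1,\dots,N\}$ with $\tau_l=0$. We obtain
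$$\mathbb E\operatorname{tr}\Omega^2\le\lambda^{2N}Z^2,\qquad Z=\sum_\tau m^{-\chi(\tau)}q^{\zeta(\tau)}.$$

*Step 3: the bound on $Z$.* The only term with $\chi=0$ is $q^N$. The sequences with $\chi=1$ have the form $1\cdots10\cdots0$, and they contribute at most $1/(m(1-q))\le3/m$.

There are $\binom{N+1}j$ sequences with $\chi=j$. Put $y=(N+1)/m$. Since $m\ge3^{N/2}$, we have $y\le2/\sqrt3$ and $y^2\le4/m$. So the terms with $\chi\ge2$ contribute at most $y^2e^y/2\le7/m$.

As $1/m\le q^N$, we conclude that $Z\le11q^N$. Then $\mathbb E\operatorname{tr}\Omega^2\le121\lambda^N$, and (7) gives $r\ge\lambda^N/121$. ∎

### B.4 Proof of Lemma 4.3

Let $r=\dim\mathcal W$, and let $\Phi:\mathbb R^d\to\mathbb R^r$ list a basis of $\mathcal W$. Let $\mathbb M$ be the fraction field of the real-analytic functions on $\mathbb R^d$. Choose positive numbers $\omega_1,\dots,\omega_d$ that are linearly independent over $\mathbb Q$. Order multi-indices by $\beta\prec\alpha$ if $\omega\cdot\beta<\omega\cdot\alpha$. This is a total order in which each index has finitely many predecessors. Define
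$$\Lambda=\big\{\alpha:\ \partial^\alpha\Phi\notin\operatorname{span}_{\mathbb M}\{\partial^\beta\Phi:\beta\prec\alpha\}\big\}.$$

*Step 1: $\Lambda$ contains a large cube.* The vectors $\partial^\alpha\Phi$ with $\alpha\in\Lambda$ form a basis of the $\mathbb M$-span of all derivatives of $\Phi$. A nonzero analytic function has a nonzero derivative at $0$, so the vectors $\partial^\alpha\Phi(0)$ span $\mathbb R^r$. Hence that span is $\mathbb M^r$, and $|\Lambda|=r$.

Differentiating a linear relation shows that $\alpha\notin\Lambda$ implies $\alpha+e_j\notin\Lambda$. So $\Lambda$ is closed under decreasing coordinates.

Since $\dim\mathcal S=D$, all functions in $\mathcal S$ satisfy a common nontrivial linear differential equation of order at most $D$, with meromorphic coefficients. Applying it in each variable gives $\Lambda\subseteq\{0,\dots,D-1\}^d$.

If $(q,\dots,q)\notin\Lambda$, then every element of $\Lambda$ has a coordinate less than $q$, so $r\le dqD^{d-1}$. Therefore $\Lambda$ contains $\{0,\dots,q\}^d$ for every integer $q<\theta D/d$.

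*Step 2: rescaling.* Choose $x^0$ at which $\det(\partial^\alpha\Phi)_{\alpha\in\Lambda}\ne0$. For $\alpha\in\Lambda$, there is then $F_\alpha\in\mathcal W$ with $\partial^\alpha F_\alpha(x^0)=\alpha!$ and $\partial^{\gamma}F_\alpha(x^0)=0$ for all other $\gamma\in\Lambda$.

Every $\partial^\beta\Phi$ is an $\mathbb M$-combination of the $\partial^\gamma\Phi$ with $\gamma\in\Lambda$ and $\gamma\preceq\beta$. By Cramer's rule, the coefficients are analytic near $x^0$. It follows that $\partial^\beta F_\alpha(x^0)=0$ for all $\beta\prec\alpha$. Thus, for small $y$,
$$F_\alpha(x^0+y)=y^\alpha+\sum_{\beta\succ\alpha}c_\beta y^\beta .$$
Put $\varphi_\delta(x)=x^0+(\delta^{\omega_1}x_1,\dots,\delta^{\omega_d}x_d)$. By dominated convergence, as $\delta\downarrow0$,
$$\delta^{-\omega\cdot\alpha}F_\alpha(\varphi_\delta(x))=x^\alpha+\sum_{\beta\succ\alpha}c_\beta\,\delta^{\omega\cdot(\beta-\alpha)}x^\beta\longrightarrow x^\alpha$$
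locally uniformly. The map $\varphi_\delta$ is the same for all $\alpha$, so linear combinations give every polynomial with exponents in $\Lambda$. ∎

### B.5 Proof of Theorem 4.4

By Lemma 3.3, it suffices to find an approximant that is computable with $O(m)$ registers at cost $O(J)$. By Lemma 3.4, affine maps, absolute values and quadratic polynomials each cost $O(1)$. Registers are discarded when no longer needed. Put
$$K=\lfloor(mJ)^{2/d}\rfloor,\qquad b=\lfloor J^{1/d}\rfloor .$$
Then $1\le b\le K$, and $\log(mJ)=O(J)$ under either hypothesis on $J$. Steps 3 and 4 adapt the encoding of Taylor coefficients from Yarotsky & Zhevnerchuk (2020).

*Step 1: integer operations.* For integers $Z,T$,
$$\mathbf 1[Z\ge T]=(Z-T+1)_+-(Z-T)_+,\qquad \mathbf 1[Z=T]=(1-|Z-T|)_+ .$$
So the leading binary digit of an integer in $[0,2^j)$ can be read and removed at cost $O(1)$. By binary long division, its quotient and remainder modulo a fixed positive integer cost $O(j)$.

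*Step 2: tables.* We claim that any table of $O(m^2J)$ real numbers can be read at cost $O(J)$, given an integer index. By Step 1, write the index as $a+ma'+m^2j$, with $0\le a,a'<m$ and $j=O(J)$.

Compute $(1,a,\dots,a^{m-1})$ and the same list for $a'$. For $k=1$, this takes $O(m)$ scalar products. For $k\ge2$, Lemma 3.4(3) doubles the length of such a list at cost $O(1)$, so the total is $O(\log m)$. In both cases the cost is $O(J)$.

For each possible value $j'$ of $j$, let $I_{j'}(a,a')$ be the polynomial of degree less than $m$ in each variable that interpolates the corresponding $m^2$ entries. It is a quadratic function of the two lists. Accumulate $\sum_{j'}\mathbf 1[j=j']\,I_{j'}(a,a')$, at cost $O(1)$ per term.

*Step 3: integer Taylor polynomials.* Let $g(y)=K^sf(y/K)$. Its derivatives of order $r=\lceil s\rceil-1$ are $(s-r)$-Hölder with constant one. For $i\in\mathbb Z^d$, let $T_i(u)$ be the degree-$r$ Taylor polynomial of $u\mapsto g(i+u)$. By Taylor's theorem,
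$$|\partial^\alpha g(i+u)-\partial^\alpha T_i(u)|\le C\qquad\text{for }|\alpha|\le r,\ \|u\|_\infty\le1 .$$
Round the coefficients of $T_i$ to integers, and call the result $P_i$. Then
$$|g(i+u)-P_i(u)|\le C\qquad\text{for }\|u\|_\infty\le1.\tag{8}$$
Moreover, if $i,i'$ are lattice neighbors, the *correction* $P_{i'}(u)-P_i(u+i'-i)$ has integer coefficients bounded by a constant.

*Step 4: computing $P_i$ from $i$.* Cover $\{0,\dots,K\}^d$ by blocks $bq+\{0,\dots,b-1\}^d$, with $q\in\{0,\dots,\lfloor K/b\rfloor\}^d$. There are at most $(2K/b)^d=O(m^2J)$ blocks. Fix a path $o_1,\dots,o_{b^d}$ that visits each point of $\{0,\dots,b-1\}^d$ once and moves between neighbors. It has at most $J$ points.

For each block and each monomial of degree at most $r$, store two numbers. The first is its coefficient in $P_{bq+o_1}$. The second is an integer whose digits, in a fixed base that is a power of two, list its corrections along the path. The corrections are shifted by a constant to make them nonnegative. This gives $O(1)$ tables of size $O(m^2J)$.

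Given $i\in\{0,\dots,K\}^d$, compute $q$ and $o$ with $i=bq+o$, and read the tables by Step 2. Then traverse the whole path. At each move, translate the current polynomial, which is a fixed linear map on its coefficients. Read the next digits by Step 1 and add the correction. At the $j$-th point, add $\mathbf 1[o=o_j]$ times the current coefficients to an accumulator. The accumulator ends with the coefficients of $P_i$, and the total cost is $O(J)$.

*Step 5: partition of unity.* Let $\Delta(t)=\operatorname{dist}(t,4\mathbb Z)$. On $[-2^j,2^j]$, with $j\ge2$, it can be computed at cost $O(j)$ as follows. Replace $t$ by $|t|$, then apply $t\leftarrow|t-2^a|$ for $a=j-1,\dots,2$, and return $2-|t-2|$.

Let $y=Kx$ with $x\in[0,1]^d$. For each $e\in\{0,1,2,3\}^d$, compute
$$\chi_e=\prod_{j=1}^d\big(1-\Delta(y_j-e_j)\big)_+,\qquad u^e_j=\Delta(y_j-e_j+1)-1,\qquad i^e=y-u^e .$$
The weight $\chi_e$ is the sum of the tensor-product hat functions centered at the lattice points congruent to $e$ modulo $4$. So $\chi_e\ge0$ and $\sum_e\chi_e=1$. If $\chi_e>0$, then $i^e$ is the unique such lattice point with $\|y-i^e\|_\infty<1$, and it lies in $\{0,\dots,K\}^d$.

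Run Step 4 on $i^e$, evaluate the resulting polynomial at $u^e$, and multiply by $\chi_e$. If $\chi_e=0$, the input $i^e$ may not be an integer, but Step 4 still returns finite numbers and the product is zero. Sum over the $4^d$ values of $e$ and multiply by $K^{-s}$. The result is
$$K^{-s}\sum_{e:\ \chi_e>0}\chi_e\,P_{i^e}(y-i^e).$$
By (8), it differs from $f(x)$ by at most $CK^{-s}\le C(mJ)^{-2s/d}$. The total cost is $O(J)$. ∎

### B.6 Proof of Theorem 4.1

The upper bounds on capacity are Theorem 4.2. For the lower bounds, the available group size is $n=\lfloor w/G\rfloor$. It suffices to treat finite $w$. Let $C_1$ be the constant of Theorem 4.4, and put $J=\lfloor L/C_1\rfloor$ and $m_0=\lfloor n/C_1\rfloor$. The hypothesis $w\ge CG$ ensures $m_0\ge2$.

*The case $k=1$.* If $J\ge2$, apply Theorem 4.4 with $m=\min\{m_0,J\}$. This gives $\mathrm{Cap}\ge cm^2J^2\gtrsim\min\{w^2L^2,L^4\}$. If $J<2$, then $L$ is bounded and $\mathrm{Cap}\ge1$ suffices.

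*The case $k\ge2$ and $L\ge C\log w$.* Here $J\ge\log_2m_0$. Theorem 4.4 with $m=m_0$ gives $\mathrm{Cap}\gtrsim w^2L^2$.

*The case $k\ge2$ and arbitrary $L$.* Let $\ell\ge1$ be the largest integer for which the depth and group size in Theorem 4.3 are at most $L$ and $n$. If there is none, then $\min\{w^2,\lambda^L\}\lesssim1$ and we are done. Otherwise, maximality gives $\lambda^{d\ell}\gtrsim\min\{w^2,\lambda^L\}$.

By Jackson's theorem, each $f\in\mathcal H^s$ is within $C(q+1)^{-s}$, uniformly on $[0,1]^d$, of a polynomial of degree at most $q$ in each variable. Take $q=\lceil\lambda^\ell/(121d)\rceil-1$. Theorem 4.3 gives $E\le C\lambda^{-\ell s}$, so $\mathrm{Cap}\ge c\lambda^{d\ell}$.

*The bounds in terms of $V$.* If $V=\lambda^L$, then $L\le\log V$. So in all cases $\min\{w^2L^2,L\lambda^L\}\le V\log V$. If $L\ge C\log w$, then $\mathrm{Cap}\gtrsim V$. Otherwise $L\le C\log V$, because $V\ge\min\{w^2,3^L\}$. In that case $\mathrm{Cap}\gtrsim\min\{w^2,\lambda^L\}\ge V/L^2\gtrsim V/\log^2V$. ∎

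## C Mathematical Proofs in Section 5

### C.1 Proof of Corollary 5.1

The condition $E\le\eta$ means $\mathrm{Cap}\ge M$. For $k=1$, the claim follows from $\mathrm{Cap}(L,\infty)\asymp L^4$.

For $k\ge2$, we have $\lambda\ge\max\{3,G\}$, so the factors hidden in $\lesssim$ are at most $\lambda^C$. Theorem 4.1 gives
$$\lambda^{L-C}\le\mathrm{Cap}(L,\infty)\le L\lambda^{L+C}.$$
The left inequality yields $L^*\le\log_\lambda M+C$. The bound $\mathrm{Cap}\gtrsim\min\{w^2,\lambda^L\}$ shows that width $\lesssim\sqrt M$ suffices at this depth. In particular $L^*\le C\log M$. The right inequality then gives $M\le C\lambda^{L^*+C}\log M$, which is the stated lower bound. ∎

### C.2 Proof of Corollary 5.2

The upper bounds on the VC dimension are in Theorem 4.2. For the lower bounds, take $s=1$ and $p=\infty$. If $E(L,w)<c_0/K$ for an integer $K\ge1$, then networks approximating the functions $f_\xi$ of Appendix B.1 shatter the $K^d$ centers of the bumps. Constant networks shatter one point. So the VC dimension is at least $c\,\mathrm{Cap}(L,w)$.

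For label fitting, choose a linear functional that takes distinct values at the $M$ points. A univariate polynomial of degree less than $M$ maps these values to the labels. Apply Theorem 4.3 with $d=1$ and $\ell=\lceil\log_\lambda(121M)\rceil$, and absorb the functional into the first affine map. Since $\lambda^\ell\le121\lambda M$, the depth and group size are as stated. ∎
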